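# The Planning Cost of Low-Rank Multi-Task Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering a reward from soft-optimal behavior takes one linear Bellman solve per task. Tran, Wan, Kallus and Bibaut (2026) assume that the logits of $N$ tasks have rank $k$, and reduce the count to $k$ by dropping a log-partition term. We determine how many solves are needed when the resulting error must be controlled. At fixed accuracy $\varepsilon$, the worst-case answer is $\Theta(\min\{N,k^d\})$, where $d$ is the least degree at which a polynomial approximates log-sum-exp within an explicit multiple of $\varepsilon$. The thresholds at which the exponent jumps are exact, and the lower bound covers adaptive, randomized procedures. With two actions and uniform normalization, $o(k^2)$ solves are asymptotically no better than none. We also give bounds uniform in rank, accuracy and horizon. For evaluating one target policy on all tasks, sampling restores linear dependence on $k$, at a nearly optimal cost in accuracy.

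## 1 Introduction

Inverse reinforcement learning (IRL) infers an agent's reward from its behavior, so that its response to new dynamics can be predicted. In the maximum-entropy model, a normalized reward is obtained by fitting the agent's policy and solving one linear Bellman equation (van der Laan et al., 2025). In a large population, repeating that solve for every agent becomes the bottleneck.

Tran et al. (2026) address this by assuming that the task logits are combinations of $k$ basis functions. Their statistical guarantee concerns an estimator that can require $N$ solves. Their implementation uses $k$ solves, because it replaces log-policies by unnormalized logits. They leave the analysis of the omitted log-partition term to future work.

This leaves open whether some better use of $O(k)$ solves could recover the rewards accurately. We show that in the worst case it cannot. Up to constants, the best procedure either solves every task separately or solves once for every low-degree monomial in the task loadings.

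We make three contributions. First, we find the exact exponent of $k$ at every fixed accuracy. The same exponent governs the approximate rank of the reward matrix, so it constrains any method that outputs rewards in a shared basis. Second, we show that the cost is $\binom{k+\Theta(\log(H/\varepsilon))}{k}$ uniformly in the rank, where $H$ is the effective horizon. Third, we bound the cost when only one known target environment matters.

## 2 Related Literature

**Reward inversion.** The recovery formula we use is due to van der Laan et al. (2025) and descends from Hotz and Miller (1993). Estimators with unobserved heterogeneity also solve separate fixed-point equations for each agent type (Chen et al., 2026). Schlaginhaufen and Kamgarpour (2026) prove sample lower bounds for IRL. Our bounds hold even when the policies are known exactly. We know of no earlier lower bound on the number of solves under low-rank logits.

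**Functions of low-rank matrices.** Expanding a polynomial to approximate an entrywise function of a low-rank matrix is standard (Wang et al., 2018; Han et al., 2020; Budzinskiy, 2024), and Algorithm 1 is an instance. Related negative results concern exact rank (Alman et al., 2020), conditional running time (Sarlós et al., 2023) and attention matrices (Sui et al., 2026).

**Lower-bound techniques.** The closest antecedent is the pattern matrix method of Sherstov (2011), which turns the approximate degree of a Boolean function into an approximate-rank bound. Jayaram et al. (2026) apply it to maximum inner products. Appendix A.3 adapts its dual-polynomial argument, using the polynomial designs of Nisan and Wigderson (1994) and a classical orthogonality argument (Barron, 1993; Hsu, 2025). Lemma 6 is a variant of the Bernstein-number bounds of Kunsch (2016). The main additions here are a reduction to adaptive randomized Bellman solves with no loss in accuracy, and constructions that attain the exact thresholds or hold uniformly in $k$ and $\varepsilon$.

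## 3 Method

### 3.1 Setup

There are $S$ states and actions $0,\dots,A-1$, with $A\ge2$. The source environment has kernel $P$ and discount $\gamma\in(0,1)$. As in Tran et al., the logit matrix $\Theta\in\mathbb R^{N\times SA}$ satisfies

$$\Theta_{i,(s,0)}=0,\qquad \operatorname{rank}\Theta\le k,\qquad \|\Theta\|_\infty\le B, \tag{1}$$

where $B>0$. Task $i$ follows $\pi_i(\cdot\mid s)=\operatorname{softmax}(\Theta_{i,(s,\cdot)})$.

Fix a distribution $\mu$ on actions. Write $(\mu f)(s)=\sum_a\mu(a)f(s,a)$ and $C_\mu f=f-\mu f$. Rewards are normalized by $\mu r_i=0$, which includes the uniform and anchor-action conventions. By Lemma 1 of Tran et al., the unique normalized reward for which $\pi_i$ is soft optimal is

$$r_i=L_\mu\log\pi_i,\qquad L_\mu=C_\mu(I-\gamma P\mu)^{-1}.$$

Thus every pair $(\Theta,P)$ is a valid instance. Let $a_*$ minimize $\mu$, and set

$$H=\frac{\gamma}{1-\gamma},\qquad \kappa=2(1-\mu(a_*))H\in[H,2H].$$

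In a target environment, the *policy error* of $\hat\pi_i$ is its KL divergence from the soft-optimal target policy, averaged over the normalized discounted occupancy of $\hat\pi_i$. This is the quantity in their Theorem 1(iii). *Evaluating* a given target policy means estimating every $\langle\rho,r_i\rangle$, where $\rho$ is its normalized state-action occupancy.

### 3.2 Counting solves

A *solve* takes a state-action function $f$ and returns the fixed point $v_f$ of $v=P\mu(\gamma v-f)$. This is an exact version of the regression step of Tran et al. It yields the *basis reward* $L_\mu f=C_\mu(f-\gamma v_f)$.

A *procedure* knows $\Theta$ and accesses $P$ only through solves. It may choose them adaptively, use randomness, and process the answers by any Borel rule. Let $Q(N,k,\varepsilon)$ be the least number of solves that ensures

$$\max_i\|\hat r_i-r_i\|_\infty\le\varepsilon$$

with probability at least $2/3$ on every finite instance satisfying (1) with at most $N$ tasks. Put $Q(\infty,k,\varepsilon)=\sup_NQ(N,k,\varepsilon)$.

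For $z\in[-B,B]^{A-1}$, define

$$F(z)=\log\Big(1+\sum_{a\ge1}e^{z_a}\Big)-\sum_{a\ge1}\mu(a)z_a,\qquad h_i(s)=F\big((\Theta_{i,(s,a)})_{a\ge1}\big).$$

Let $E_d$ be the error of the best uniform approximation $F_d$ to $F$ by a polynomial of total degree at most $d$.

**Lemma 1.** The matrix $K=(1-\gamma)P(I-\gamma\mu P)^{-1}$ is stochastic, and a solve is equivalent to computing $Kb$ for one state function $b=\mu f$. Moreover,

$$r_i=C_\mu\Theta_i-HC_\mu Kh_i,\qquad C_\mu K\mathbf 1=0,\qquad \|HC_\mu Kb\|_\infty\le\kappa\|b\|_\infty. \tag{2}$$

### 3.3 Algorithm

**Algorithm 1: Polynomial basis planning.** The inputs are a factorization $\Theta=W\Phi$, with loadings $W_i\in\mathbb R^k$, and a degree $d$.

1. **Expand:** write $F_d\big((W_i^\top\Phi(s,a))_{a\ge1}\big)=F_d(0)+\sum_{1\le|\alpha|\le d}W_i^\alpha\, b_\alpha(s)$.
2. **Solve:** compute $Kb_\alpha$ for each multi-index $\alpha$.
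3. **Combine:** return $\hat r_i=C_\mu\Theta_i-H\sum_\alpha W_i^\alpha\, C_\mu Kb_\alpha$.

By (2), this has error at most $\kappa E_d$. It uses $\binom{k+d}{d}-1$ solves.

## 4 Theoretical Guarantees

We first fix the accuracy, then let all parameters vary, and finally consider a single target. Proofs are in Appendix A.

### 4.1 The exact exponent at fixed accuracy

No solve is needed if $\varepsilon\ge\kappa E_0$.

**Theorem 1.** Let $0<\varepsilon<\kappa E_0$ and $d=\min\{j:\kappa E_j\le\varepsilon\}$. There are $c,C>0$, depending only on $A,B,\mu$ and $\varepsilon/\kappa$, such that the following hold for all $N,k\ge1$.

*(i) Solves.*
$$c\min\{N,k^d\}\le Q(N,k,\varepsilon)\le\min\Big\{N,\binom{k+d}{d}-1\Big\}.$$

*(ii) Shared bases.* For some instance with deterministic transitions and at most $Ck^C$ states, every matrix that is entrywise within $\varepsilon$ of the reward matrix has rank at least $c\min\{N,k^d\}$.

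*(iii) Transfer.* There are logits on at most $Ck^C$ states, a target environment and a target policy, all known in advance, with the following property. Suppose a deterministic procedure sees only basis rewards and uses fewer than $c\min\{N,k^d\}$ of them. Then its worst-case evaluation error exceeds $\varepsilon$, and its worst-case policy error is at least $\frac12\log\big(1+(A-1)\varepsilon^2/A^2\big)$.

Part (ii) involves no oracle and applies even when $P$ is known. Algorithm 1 matches it, since the rank of its output is at most $\binom{k+d}{d}-1$. The class in part (iii) contains the recovery stage of Tran et al.

### 4.2 All ranks and accuracies

**Theorem 2.** There are $c,C>0$, depending only on $A$ and $B$, such that for every $k\ge1$ and $D=\log(\kappa/\varepsilon)\ge C$,

$$\binom{k+\lfloor cD\rfloor}{k}\le Q(\infty,k,\varepsilon)\le\binom{k+\lceil CD\rceil}{k}.$$

The cost is therefore bounded independently of the number of tasks. It is $\Theta(D^k)$ at fixed rank and $2^{\Theta(k)}$ when $k\asymp D$.

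### 4.3 One known target

**Theorem 3.** Suppose the target environment is known in advance, and require success for all tasks with probability $2/3$. The following hold for adaptive randomized procedures, with constants depending only on $A$, $B$ and any indicated subscript.

*(i) Policy recovery.* Let $\gamma\ge1/2$, $0<\delta\le c$ and $D=\log(H/\delta)\ge Ck$. The worst-case number of solves needed for policy error $\delta$ lies between $\binom{k+\lfloor cD\rfloor}{k}$ and $\binom{k+\lceil CD\rceil}{k}$.

*(ii) Evaluation.* If $H/\varepsilon\ge2$, one target policy can be evaluated to error $\varepsilon$ with

$$Ck\,(H/\varepsilon)^2\log(H/\varepsilon)\log(2S)$$

solves. Conversely, let $t\ge2$ be even, $H/\varepsilon\ge C_t$ and $k\ge t(H/\varepsilon)^{2/t}$. Then $c_tk(H/\varepsilon)^{2-2/t}$ solves are necessary, already with $S\le1+2^tk(H/\varepsilon)^2$.

Evaluation can thus be made linear in $k$, up to a factor $\log S$. By Theorem 1(iii), deterministic use of basis rewards cannot achieve this when $d\ge2$.

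## 5 A Two-Action Example

Take $A=2$ and uniform $\mu$. Then $\kappa=H$ and $F(z)=\log(2\cosh(z/2))$. Since $F$ is even,

$$E_{2j}=E_{2j+1},\qquad E_0=E_1=\tfrac12\log\cosh(B/2).$$

The product formula for $\cosh$ gives $F(\sqrt x)=\log2+\sum_{l\ge0}\log\big(1+x/((2l+1)\pi)^2\big)$. No derivative of this function vanishes on $[0,B^2]$. Equioscillation and Rolle's theorem therefore give $E_{2j}>E_{2j+2}$, so every even exponent occurs and no odd one does.

| Accuracy | Optimal number of solves |
|---|---|
| $\varepsilon\ge HE_0$ | $0$ |
| $HE_2\le\varepsilon<HE_0$ | $\Theta(\min\{N,k^2\})$ |
| $HE_4\le\varepsilon<HE_2$ | $\Theta(\min\{N,k^4\})$ |

The $k$-solve estimate $L_\mu\Theta_i$ can be worse than doing no planning. Let a state with zero logits send its two actions to absorbing states with logits $B$ and $-B$. By (2), its true rewards are zero, whereas $L_\mu\Theta_i$ assigns $\pm HB/2$. The zero-solve estimate $C_\mu\Theta_i$ has error at most $HE_0<HB/4$ on every instance. This worst-case comparison is compatible with the mild effects that Tran et al. observe in their experiments.

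## 6 Conclusion

Low-rank logits do make the number of Bellman solves independent of the number of tasks. The dependence on rank is set by the polynomial approximation degree of log-sum-exp, and expanding that polynomial is optimal.

Apart from Theorem 1(ii), our bounds count solves and do not bound running time. The randomized lower bounds in Theorems 1(i) and 2 use very large state spaces, so they constrain guarantees that are independent of $S$. We have not determined the optimal dependence on $S$ for randomized reward recovery.

## A Theory Appendix

**Notation.** For $n$ a power of two, $U\in\{\pm1\}^{n\times n}$ denotes a Hadamard matrix, so $UU^\top=U^\top U=nI$. In each randomized lower bound we draw $P$ from a fixed prior. By averaging, it then suffices to bound the success probability of deterministic procedures.

### A.1 Reward formula and upper bounds

*Proof of Lemma 1.* The Neumann series gives $K=(1-\gamma)\sum_{j\ge0}\gamma^jP(\mu P)^j$, which is stochastic. It also gives

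$$v_f=-\frac{K\mu f}{1-\gamma},\qquad L_\mu f=C_\mu f+HC_\mu K\mu f.$$

The reward formula follows from $C_\mu\log\pi_i=C_\mu\Theta_i$ and $\mu\log\pi_i=-h_i$. The other two claims follow from

$$(C_\mu Kb)(s,a)=\sum_{a'\ne a}\mu(a')\{Kb(s,a)-Kb(s,a')\}.\qquad\square$$

Algorithm 1 and per-task solving give the upper bound in Theorem 1(i).

For Theorem 2, log-sum-exp is holomorphic where all $|\operatorname{Im}z_a|<\pi/2$, because the sum of exponentials has positive real part there. It is therefore bounded on a product of Bernstein ellipses, and its tensor Chebyshev coefficients are $O(e^{-c|\alpha|})$. Summing over $|\alpha|>d$ gives $E_d\le Ce^{-c'd}$ for $d\ge1$, which proves the upper bound.

### A.2 From approximation to solves

**Roots and leaves.** Given $\Theta$, call its states *leaves* and make them absorbing. Add *roots* with zero logits, which preserves (1). At a root of type $(p,q)$, action $a_*$ moves to a leaf drawn from $p$, and every other action moves to a leaf drawn from $q$.

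A solve returns $b(s)$ at a leaf $s$, and $\langle p,b\rangle$ and $\langle q,b\rangle$ at the root. By (2), for $a\ne a_*$,

$$r_i(\text{root},a_*)=-\frac\kappa2\langle p-q,h_i\rangle,\qquad \Delta_i:=r_i(\text{root},a_*)-r_i(\text{root},a)=-H\langle p-q,h_i\rangle. \tag{3}$$

When there is one root, the *root target* starts there and stays there under every action. Its optimal policy plays $a_*$ with probability $e^{\Delta_i}/(A-1+e^{\Delta_i})$ and the other actions equally often. Policy error is the KL divergence at the root. Evaluating the policy "always $a_*$" means estimating $r_i(\text{root},a_*)$.

**Hard logits.** Call $\Theta$ *$(m,w)$-hard* if, for every space $V$ spanned by $\mathbf 1$ and $m$ other functions on the leaves, some $h_i$ is at sup-norm distance at least $w$ from $V$. Duality then gives a vector of unit $\ell_1$ norm that is orthogonal to $V$ and has inner product at least $w$ with $h_i$. Doubling its positive and negative parts gives probability vectors with

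$$\sigma^+-\sigma^-\perp V,\qquad \langle\sigma^+-\sigma^-,h_i\rangle\ge2w. \tag{4}$$

**Lemma 2.** Suppose a Borel rule measures $x\in\mathbb R^n$ along $m$ orthonormal directions, each chosen from the earlier answers. Let $\Sigma_y$ be the affine space of inputs that give answers $y\in\mathbb R^m$. For every Borel set $E$,

$$\operatorname{vol}_n(E)=\int\operatorname{vol}_{n-m}(E\cap\Sigma_y)\,dy.$$

In particular, if $x$ is uniform on $E$, then given $y$ it is uniform on $E\cap\Sigma_y$.

*Proof.* Apply Fubini's theorem along the first direction. Within each resulting hyperplane the second direction is fixed, so the argument can be repeated. $\square$

General linear measurements reduce to this case by Gram–Schmidt, with redundant measurements replaced by new ones.

**Lemma 3.** If $\Theta$ satisfies (1), has at most $N$ tasks, and is $(m,w)$-hard with $\kappa w>\varepsilon$, then $Q(N,k,\varepsilon)>m$.

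*Proof.* **Step 1: the prior.** Let there be $n$ leaves. Hardness forces $m+1<n$. Let $X$ be the product of two probability simplices on the leaves, which has Euclidean diameter $2$. Add $R$ roots whose types $x_1,\dots,x_R$ are independent and uniform on $X$.

We may assume that the $m$ queries, restricted to the leaves, are orthonormal and orthogonal to $\mathbf 1$. Let $V$ be their span together with $\mathbf 1$. Each solve makes $2R$ orthonormal measurements in the affine hull of $X^R$. By Lemma 2, given all answers, the types are independent and uniform on the slices

$$X_j=X\cap\big(x_j+V^\perp\times V^\perp\big).$$

**Step 2: ambiguous roots.** Fix $\eta\in(0,1)$ with $(1-\eta)\kappa w>\varepsilon$. For the realized $V$, take $i$ and $\sigma^\pm$ from (4). With $\bar p$ uniform on the leaves, put

$$x^\pm=(1-\eta)(\sigma^\mp,\sigma^\pm)+\eta(\bar p,\bar p).$$

By (3), the reward $r_i(\text{root},a_*)$ is at least $(1-\eta)\kappa w$ at type $x^+$, and at most $-(1-\eta)\kappa w$ at type $x^-$. This reward is Lipschitz in the type, and all coordinates of $x^\pm$ are at least $\eta/n$.

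Hence there is $\theta\in(0,1)$, independent of $V$, for which the balls of radius $2\theta$ about $x^\pm$ in the affine hull of $X$ lie in $X$, with reward above $\varepsilon$ on the first and below $-\varepsilon$ on the second.

Call root $j$ *ambiguous* if $X_j$ passes within $\theta$ of $x^+$. Since $x^+-x^-\in V^\perp\times V^\perp$, it then also passes within $\theta$ of $x^-$. So $X_j$ contains two relative balls of radius $\theta$, and any estimate errs by more than $\varepsilon$ throughout one of them. The slice has dimension at most $2n$ and diameter at most $2$. The conditional failure probability at an ambiguous root is therefore at least $(\theta/2)^{2n}$.

**Step 3: many roots are ambiguous.** Cover $X$ by finitely many nonempty relatively open sets of diameter at most $\theta$. Given $R_0$, take $R$ so large that, with probability at least $9/10$, each set contains at least $R_0$ of the types. On this event at least $R_0$ roots are ambiguous, whatever $V$ is. The success probability is at most

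$$\tfrac1{10}+\big(1-(\theta/2)^{2n}\big)^{R_0},$$

which is below $2/3$ for large $R_0$. $\square$

### A.3 Proof of Theorem 1

**Step 1: a dual function.** By definition, $E_{d-1}>\varepsilon/\kappa$. The Hahn–Banach theorem gives a signed measure $\lambda$ on $[-B,B]^{A-1}$ of total variation one that annihilates polynomials of degree below $d$ and has $\int F\,d\lambda=E_{d-1}$.

Split $T=(A-1)t$ coordinates into $A-1$ blocks of size $t$, and let $a(l)$ be the block containing $l$. For $\chi$ uniform on $\{\pm1\}^T$, define

$$Z(\chi)_a=\frac Bt\sum_{l:a(l)=a}\chi_l,\qquad \psi(\chi)=\int\prod_{l=1}^T\Big(1+\frac{\chi_lz_{a(l)}}B\Big)\,d\lambda(z).$$

Define $\bar\psi$ in the same way using $|\lambda|$. Then $|\psi|\le\bar\psi\le2^T$ and $\mathbb E\bar\psi=1$. The multilinear expansion of $\psi$ contains only monomials of degree at least $d$.

For fixed $z$, the integrand is a product probability density under which $Z(\chi)$ has mean $z$ and coordinate variances at most $B^2/t$. Uniform continuity of $F$ gives

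$$\omega:=\mathbb E[\psi(\chi)F(Z(\chi))]\longrightarrow E_{d-1}\qquad(t\to\infty).$$

Fix $t$ and $w$ with $\varepsilon/\kappa<w<\omega$. Neither depends on $N$ or $k$.

**Step 2: the logits.** Suppose $k\ge2T^2$, and choose a power of two $n\in(k/(2T),k/T]$. Index the rows of $U$ by the field $\mathbb F_n$. Take $N_0=\min\{N,n^d\}$ distinct polynomials of degree below $d$ over $\mathbb F_n$. The tasks are their vectors of values $i=(i_1,\dots,i_T)$ at $T$ fixed distinct points. Two tasks agree in fewer than $d$ coordinates.

The leaves are the pairs $s=(y,j)\in\{\pm1\}^T\times[n]^T$, with the uniform measure. Put $\chi^i_l(s)=y_lU_{i_lj_l}$, and give task $i$ the logits $Z(\chi^i(s))$. Every row is a combination of the $Tn\le k$ functions $y_lU_{uj_l}\mathbf 1\{a=a(l)\}$, indexed by $(l,u)$. So (1) holds.

Each $\chi^i$ is uniform on the cube. For sets of coordinates $I,I'$,

$$\mathbb E\Big[\prod_{l\in I}\chi_l^i\prod_{l\in I'}\chi_l^{i'}\Big]=\mathbf 1\{I=I'\text{ and }i_l=i'_l\text{ for all }l\in I\}.$$

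Consequently $\Psi_i=\psi(\chi^i)$ has mean zero and is orthogonal to every function of $\chi^{i'}$ when $i'\ne i$. Also $\mathbb E|\Psi_i|\le1$ and $\mathbb E[\Psi_ih_i]=\omega$.

**Step 3: a dimension bound.**

**Lemma 4.** On a finite probability space, let $\Xi_1,\dots,\Xi_{N_0}$ be pairwise orthogonal and have mean zero, with $\mathbb E|\Xi_i|\le1$ and $|\Xi_i|\le2\cdot4^T$. Suppose $|f_i|\le\|F\|_\infty$ and $\mathbb E[\Xi_if_i]=\omega$. If every $f_i$ is uniformly within $w$ of a space $V$ spanned by $\mathbf 1$ and $m$ other functions, then $m\ge c_0N_0$, where $c_0>0$ is independent of $N$ and $k$.

*Proof.* Let $v_i\in V$ approximate $f_i$, and let $\Pi$ be the $L^2$ projection onto $V\cap\mathbf 1^\perp$. Then

$$\omega-w\le\mathbb E[\Xi_iv_i]\le\|\Pi\Xi_i\|_2\,(\|F\|_\infty+w).$$

Bessel's inequality, applied to each vector of an orthonormal basis of $V\cap\mathbf 1^\perp$, gives $\sum_i\|\Pi\Xi_i\|_2^2\le4\cdot16^Tm$. Square the first bound and sum over $i$. $\square$

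Taking $\Xi_i=\Psi_i$ and $f_i=h_i$ shows that $\Theta$ is $(m,w)$-hard whenever $m<c_0N_0$. Since $N_0\ge(2T)^{-d}\min\{N,k^d\}$, Lemma 3 proves (i).

**Step 4: the reward matrix.** Add one root of type $(\delta_s,\delta_{s'})$ for each ordered pair of leaves. The transitions are deterministic, and there are at most $2(2k)^{2T}$ states. By (3), the reward of $a_*$ at this root is $-\kappa f_i(s,s')$, where $f_i(s,s')=(h_i(s)-h_i(s'))/2$.

Put $\bar\Psi_i=\bar\psi(\chi^i)$ and $\Psi_i^\pm=\bar\Psi_i\pm\Psi_i$, and define

$$\Xi_i=\Psi_i\otimes\bar\Psi_i-\bar\Psi_i\otimes\Psi_i=\tfrac12\big(\Psi_i^+\otimes\Psi_i^--\Psi_i^-\otimes\Psi_i^+\big).$$

The first expression and Step 2 show that the $\Xi_i$ are pairwise orthogonal, have mean zero, are bounded by $2\cdot4^T$, and satisfy $\mathbb E[\Xi_if_i]=\omega$. The second gives $\mathbb E|\Xi_i|\le1$, because $\Psi_i^\pm$ are probability densities. Applying Lemma 4 to the row space of an approximating matrix, restricted to these columns, proves (ii).

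**Step 5: transfer.** Use a single root and the root target. Run the procedure with $p=q$, and let $V$ be spanned by $\mathbf 1$ and its queries on the leaves. A basis reward depends on $(p,q)$ only through $\langle p-q,b\rangle$. By (4), the types $(\sigma^+,\sigma^-)$ and $(\sigma^-,\sigma^+)$ therefore reproduce the same answers and the same output.

For the task in (4), the two rewards of $a_*$ are opposite and exceed $\varepsilon$ in magnitude. This proves the evaluation claim.

The two advantages are $\pm\Delta$, with $\Delta\ge2Hw>\varepsilon$. Let $\pi_\pm$ be the corresponding optimal policies. For every distribution $\hat\pi$,

$$\max_\pm\operatorname{KL}(\hat\pi\|\pi_\pm)\ge-\log\sum_a\sqrt{\pi_+(a)\pi_-(a)}=\frac12\log\Big(1+\frac{4(A-1)}{A^2}\sinh^2\frac\Delta2\Big).$$

The inequality follows by averaging the two divergences and applying Jensen's inequality. Since $\sinh x\ge x$ for $x\ge0$, this proves (iii).

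**Step 6: small ranks.** If $k<2T^2$, take one task and two leaves at which $F$ attains its maximum and minimum. These logits are $(0,E_0)$-hard, so Lemma 3 and Step 5 apply with $m=0$. A root leading to the two leaves has a reward of magnitude $\kappa E_0>\varepsilon$, so an approximating matrix has rank at least one. All three parts follow once $c\le(2T^2)^{-d}$. $\square$

### A.4 Proof of Theorem 2

**Lemma 5.** There is $C_1=C_1(A,B)$ such that, for all $k,d\ge1$, some $\Theta$ satisfying (1) is $\big(\binom{k+d}{d},e^{-C_1d}\big)$-hard.

The lower bound in Theorem 2 follows from Lemma 3 with $d=\lfloor D/(2C_1)\rfloor$.

*Proof.* **Step 1: Taylor coefficients.** Let $\beta=\min\{B,1\}/A$ and

$$\varphi(\zeta)=F(\beta\zeta,2\beta\zeta,\dots,(A-1)\beta\zeta)=\sum_{\nu\ge0}\varphi_\nu\zeta^\nu.$$

Use the identity $\sum_{a=0}^{A-1}e^{au}=e^{(A-1)u/2}\sinh(Au/2)/\sinh(u/2)$ and the product formula for $\sinh$. They show that the series converges on $[-1,1]$, that $\varphi_\nu=0$ for odd $\nu\ge3$, and that for even $\nu\ge2$,

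$$|\varphi_\nu|=\frac2\nu(A^\nu-1)\Big(\frac\beta{2\pi}\Big)^\nu\sum_{l\ge1}l^{-\nu}\in\Big[\Big(\frac\beta{4\pi}\Big)^\nu,\,2^{-\nu}\Big]. \tag{5}$$

**Step 2: parameters.** Put $m=\binom{k+d}{d}$. Choose integers $t,n,J$ and a set $\mathcal I$ of multi-indices as follows.

- If $k\le400d$, take $t=k$, $n=1$, $J=\lceil8e(1+d/k)\rceil$ and $\mathcal I=\{2,4,\dots,2J\}^t$.
- If $k>400d$, take $t=2d$, $J=1$, $\mathcal I=\{(1,\dots,1)\}$ and a power of two $n\in(k/(4d),k/(2d)]$.

Set $n_0=(Jn)^t$ and $\bar d=2tJ$. In both cases $tn\le k$, and $\bar d$ is at most an absolute constant times $d$. Every $\alpha\in\mathcal I$ has even degree between $2$ and $\bar d$.

Moreover, $n_0\ge8m$. In the first case this follows from $m\le(e(1+d/k))^k$. In the second it follows from $m\le(e(1+k/d))^d$ and $x^2/16\ge8e(1+x)$ for $x\ge400$.

For $\alpha\in\mathcal I$ and $\nu=|\alpha|$, the coefficient of $z^\alpha$ in $\varphi(t^{-1}\sum_lz_l)$ is $c_\alpha=\varphi_\nu\,\nu!/(\alpha!\,t^\nu)$. Since $\alpha!\le(2J)^\nu$,

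$$\frac{\nu!}{\alpha!\,t^\nu}\ge\Big(\frac{\nu}{e\bar d}\Big)^\nu\ge e^{-2\bar d}.$$

Together with (5) and $J^t\le e^{\bar d}$, this gives

$$|c_\alpha|\ge J^t\tau,\qquad \tau:=\big(\beta/(4\pi e^3)\big)^{\bar d}. \tag{6}$$

**Step 3: extracting coefficients.** We use the coefficient inequality of V. A. Markov (1916): if a real polynomial of degree at most $L$ is bounded by one on $[-1,1]$, then its coefficient of degree $\nu$ is at most $L^\nu/\nu!$ in absolute value.

Let $g$ have total degree at most $L$ and be bounded by one on $[-1,1]^t$. Restricting to lines through the origin bounds its homogeneous part $g_\nu$ by $L^\nu/\nu!$ on the cube. If all $|z_l|=1$, then $2^{-\nu}g_\nu(z)$ is the top Fourier coefficient of $\theta\mapsto g_\nu(\operatorname{Re}(e^{\mathrm i\theta}z))$. Cauchy's estimate therefore bounds every coefficient of $g_\nu$ by $(2L)^\nu/\nu!$. For $\nu\le\bar d\le L$, this is at most $\Lambda:=(2eL/\bar d)^{\bar d}$.

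By the Hahn–Banach and Carathéodory theorems, there are finitely supported signed measures $\lambda_\alpha$ on the cube, for $\alpha\in\mathcal I$, with

$$\|\lambda_\alpha\|_1\le\Lambda,\qquad \sum_x\lambda_\alpha(x)x^{\alpha'}=\mathbf 1\{\alpha=\alpha'\}\quad\text{for }|\alpha'|\le L. \tag{7}$$

Take $L=C_0\bar d$, with the integer $C_0=C_0(A,B)$ large enough that

$$\Lambda^22^{-L}=\big((2eC_0)^22^{-C_0}\big)^{\bar d}\le\tau/4.$$

**Step 4: the logits.** Let $G$ be the union of the supports of the $\lambda_\alpha$. Tasks $(x,i)$ and leaves $(y,j)$ both range over $G\times[n]^t$. Give action $a$ the logit $a\beta\zeta$, where

$$\zeta=\frac1t\sum_{l=1}^tx_ly_lU_{i_lj_l}\in[-1,1]. \tag{8}$$

The rank is at most $tn$, so (1) holds, and $h_{(x,i)}(y,j)=\varphi(\zeta)$. Define the $n_0\times n_0$ matrix

$$M_{(\alpha,i),(\alpha',j)}=\sum_{x,y}\lambda_\alpha(x)\lambda_{\alpha'}(y)\,h_{(x,i)}(y,j).$$

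Truncating $\varphi$ at degree $L$ changes it by at most $2^{-L}$. By (7), the truncated series contributes exactly $M_0=\operatorname{diag}(c_\alpha)\otimes U^{\otimes t}$. Thus

$$\|M-M_0\|_{\max}\le\tau/4. \tag{9}$$

By (6), every singular value of $M_0$ is at least $\tau\sqrt{n_0}$.

Suppose a space of dimension at most $m+1\le n_0/4$ approximates every $h_{(x,i)}$ within $w$. Substituting the approximants into $M$ gives a matrix of rank at most $n_0/4$ that is entrywise within $\Lambda^2w+\tau/4$ of $M_0$. The Eckart–Young theorem yields

$$n_0^2(\Lambda^2w+\tau/4)^2\ge\tfrac34n_0\cdot\tau^2n_0.$$

Hence $w\ge\tau/(2\Lambda^2)$. Since $\bar d=O(d)$, we can choose $C_1$ so that $\tau/(2\Lambda^2)\ge e^{-C_1d}$. $\square$

### A.5 Proof of Theorem 3

**Lemma 6.** Let $\xi$ be uniform on a symmetric convex body $\mathcal K\subset\mathbb R^{n_0}$, and make $m\le n_0/2$ adaptive linear measurements. Let $\Sigma_y^0$ be the linear space parallel to $\Sigma_y$. Suppose the success set $E\subset\mathcal K$ satisfies, for every $y$,

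$$\operatorname{vol}(E\cap\Sigma_y)\le16^{-(n_0-m)}\operatorname{vol}(\mathcal K\cap\Sigma_y^0).$$

Then the success probability is at most $2^{-n_0}$.

*Proof.* Extend the measurement rule to all answer sequences. If $\Sigma_y$ meets $\mathcal K$, then $2\mathcal K\cap\Sigma_y$ contains a translate of $\mathcal K\cap\Sigma_y^0$. Lemma 2 gives

$$\operatorname{vol}(E)\le16^{-n_0/2}\operatorname{vol}(2\mathcal K)=2^{-n_0}\operatorname{vol}(\mathcal K).\qquad\square$$

**Policy recovery: upper bound.** Reward error $\delta/2$ changes the normalized soft value of every target policy by at most $\delta/2$. Optimizing the estimated reward therefore has normalized regret at most $\delta$. Normalized soft regret equals policy error, by the regret–KL identity of Tran et al. Now apply the upper bound in Theorem 2.

**Policy recovery: lower bound.** Take $d=\lfloor D/(4C_1)\rfloor\ge k$ in Lemma 5. Then $n=1$, and tasks and leaves are indexed by $G$. Use one root and the root target. Choose a probability vector $q\ge(n_0\Lambda)^{-1}\sum_\alpha|\lambda_\alpha|$, and put

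$$p_\xi=q+\frac1{n_0\Lambda}\sum_{\alpha\in\mathcal I}\xi_\alpha\lambda_\alpha.$$

Each $\lambda_\alpha$ has total mass zero, so $p_\xi$ is a probability vector when $\|\xi\|_\infty\le1$. A solve reveals one linear measurement of $\xi$.

Let $\|\xi\|_*=\max_x|\Delta_x|$, with $\Delta_x$ as in (3). We have

$$\sum_x\lambda_\alpha(x)\Delta_x=-\frac{H}{n_0\Lambda}(M\xi)_\alpha.$$

By (6) and (9), $\|M\xi\|_\infty\ge\frac34n_0\tau\|\xi\|_\infty$. Therefore $\|\xi\|_*\ge He^{-C_1d}\|\xi\|_\infty$. Draw $\xi$ uniformly from

$$\mathcal K=\{\|\xi\|_*\le\theta\}\subset[-1,1]^{n_0},\qquad \theta=\min\{1,He^{-C_1d}\}.$$

Suppose the same output has policy error at most $\delta$ at both $\xi,\xi'\in\mathcal K$. By Pinsker's inequality, each task's optimal probabilities of $a_*$ differ by at most $\sqrt{2\delta}$. The derivative of $e^\Delta/(A-1+e^\Delta)$ is bounded below on $[-1,1]$, so $\|\xi-\xi'\|_*\le C_A\sqrt\delta$.

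Since $H\ge1$, we have $He^{-C_1d}/\sqrt\delta\ge e^{D/4}$. For small $\delta$ and large $D$, it follows that $C_A\sqrt\delta\le\theta/16$. The success set in $\Sigma_y$ thus lies in a translate of $\frac1{16}(\mathcal K\cap\Sigma_y^0)$. By Lemma 6, more than $n_0/2\ge\binom{k+d}{d}$ solves are needed.

**Evaluation: upper bound.** Put $\rho'(s,a)=\mu(a)\sum_{a'}\rho(s,a')$. By (2),

$$\langle\rho,r_i\rangle=\langle\rho,C_\mu\Theta_i\rangle-H\langle K^\top\rho-K^\top\rho',h_i\rangle.$$

Both $K^\top\rho$ and $K^\top\rho'$ are probability vectors. Solving for an indicator function reveals the mass that each gives to a set. Repeated bisection therefore draws an exact sample from either one in $\lceil\log_2S\rceil$ solves.

Let $\eta=\varepsilon/(10H)$. The rows of $\Theta$ lie in a $k$-dimensional sup-norm ball of radius $B$, so at most $(1+2B/\eta)^k$ of them form an $\eta$-net. The function $F$ is $2$-Lipschitz in the sup norm, so its range has length at most $4B$.

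By Hoeffding's inequality, $O(k\eta^{-2}\log(1/\eta))$ samples estimate both means within $\eta$ for every task in the net, with probability at least $2/3$. For all tasks, each error is then at most $5\eta$. The evaluation error is at most $10H\eta=\varepsilon$.

**Evaluation: lower bound.** Fix an even $t$. For $z$ uniform on $\{\pm1\}^t$, set

$$\omega=\mathbb E\Big[z_1\cdots z_t\,\varphi\Big(\frac\theta t\sum_lz_l\Big)\Big].$$

As a power series in $\theta$, this begins with $\varphi_t\,t!\,t^{-t}\theta^t$. By (5), we can fix $\theta\in(0,1]$ with $0<|\omega|\le1$.

Let $n$ be the largest power of two with $n^{t/2}\le|\omega|H/(20000\varepsilon)$. Put $k_0=\lfloor k/(tn)\rfloor$ and $n_0=k_0n^t$. The hypotheses give $k_0\ge1$ and $n_0\ge c_t'k(H/\varepsilon)^{2-2/t}$.

The leaves are $(v,y,j)\in[k_0]\times\{\pm1\}^t\times[n]^t$. A task chooses a pair $(x^v,i^v)\in\{\pm1\}^t\times[n]^t$ for each $v$. At leaf $(v,y,j)$ its logits are $a\beta\theta\zeta$, where $\zeta$ is given by (8) for that pair. The rank is at most $k_0tn\le k$.

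Use one root, the root target and the policy "always $a_*$". This gives $S=1+2^tn_0$ states. Let $q$ be uniform, draw $\xi$ uniformly from $\mathcal K=[-1,1]^{n_0}$, and put

$$p_\xi(v,y,j)=q(v,y,j)\,(1+\xi_{v,j}\,y_1\cdots y_t).$$

Averaging over $y$ gives, for each task,

$$\langle p_\xi-q,h\rangle=\frac\omega{n_0}\sum_vx_1^v\cdots x_t^v\,(U^{\otimes t}\xi_v)_{i^v}.$$

Suppose the same output is correct at $\xi$ and $\xi'$, and let $u=\xi-\xi'$. Maximize over tasks and use (3), $\kappa\ge H$ and $\|u_v\|_2\le2n^{t/2}$. This gives

$$\frac{4\varepsilon}H\ge\frac{|\omega|}{n_0}\sum_v\|U^{\otimes t}u_v\|_\infty\ge\frac{|\omega|}{n_0}\sum_v\|u_v\|_2\ge\frac{|\omega|\,\|u\|_2^2}{2n_0n^{t/2}}.$$

By the choice of $n$, $\|u\|_2\le\sqrt{n_0}/50$.

Suppose $m\le n_0/2$, and write $n_1=n_0-m$. The success set in $\Sigma_y$ lies in a Euclidean ball of radius $\sqrt{n_0}/50$. Its volume is therefore at most

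$$\Big(\frac{2\pi e\,n_0}{2500\,n_1}\Big)^{n_1/2}\le8^{-n_1}.$$

Vaaler (1979) proved that every central $n_1$-dimensional section of $[-1,1]^{n_0}$ has volume at least $2^{n_1}$. Lemma 6 thus applies, and more than $n_0/2$ solves are necessary. $\square$
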